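\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{\overline{x}}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{Reversing the Proximal Inequality:\\ The Quasar-convex and Prox-convex Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The analysis of the proximal point algorithm for quasar-convex functions rests on one inequality, which compares a proximal point with a minimizer. We ask which functions satisfy it, and prove: (i) it holds at a given step size exactly when the function has the same proximity operator as a quasar-convex function and agrees with that function at all proximal points; (ii) as a consequence, every lower semicontinuous quasar-convex function can be smoothed inside its class, with an optimal dimension-free error for Lipschitz functions; (iii) if the comparison is required with every point of a convex feasible set, which is called prox-convexity, then either the constant is the convex one and the algorithm runs on the convex envelope, or the algorithm finds a global minimizer in one step. One-step termination persists on all closed connected sets in $\R^n$ if and only if $n\le3$.
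\end{abstract}

\section{Introduction}

Given a proper function $h:\R^n\to\R\cup\{+\infty\}$, consider the problem of minimizing $h$ by the \emph{Proximal Point Algorithm} (PPA henceforth) with step sizes $\beta_k>0$:
\begin{equation}\label{ppa}
x^{k+1}\in\Prox_{\beta_kh}(x^k):=\argmin_{x\in\R^n}\Big(h(x)+\frac1{2\beta_k}\|x-x^k\|^2\Big).
\end{equation}
When $h$ is convex, every $x\in\Prox_{\beta h}(z)$ satisfies $h(x)-h(y)\le\frac1\beta\langle x-z,y-x\rangle$ for all $y$. Two nonconvex theories keep the form of this inequality and change its constant.

De Brito, Lara and Liu \cite[Proposition 15]{BLL} proved that if $h$ is $(\kappa,\gamma)$-strongly quasar-convex with respect to a minimizer $\ox$, then
\begin{equation}\label{PI}
h(x)-h(\ox)\le\frac1{\kappa\beta}\langle x-z,\ox-x\rangle-\frac\gamma2\|x-\ox\|^2,\quad\forall~z\in\R^n,~\forall~x\in\Prox_{\beta h}(z).
\end{equation}
From this they recovered the complexity orders of the convex case; see \cite{ABKLY,KL} for later extensions. Earlier, Grad and Lara \cite{GL1,GL2} had introduced \emph{prox-convex} functions. There, $\beta=1$, the constant is any $\alpha>0$, and the comparison is made with every feasible point.

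This paper asks for the converse: \emph{which functions satisfy these inequalities?} The answer decides whether the analysis in \cite{BLL} reaches any proximity operator beyond those of quasar-convex functions. The question is also prompted by \cite[Remark 16$(ii)$]{BLL}, where \eqref{PI} is used in reverse to state that prox-convex functions with $\alpha\ge1$ are quasar-convex. That statement does not hold (Example \ref{ex:remark}), although no convergence theorem in \cite{BLL} depends on it.

The closest results known to us are the following. Quasar-convexity is characterized by an inequality for \emph{all} gradients or subgradients in the differentiable case \cite{HSS}, the locally Lipschitz case \cite{ABKLY} and the lower semicontinuous (lsc henceforth) case \cite{MSHS}. Relation \eqref{PI} involves only the subgradients produced by one step size, and says nothing at points that the proximity operator skips. Proximity operators were characterized for convex functions in \cite{Mor} and for arbitrary functions in \cite{GN}. Mart\'inez-Rubio \cite{MR} used the quasar-convexity of the Moreau envelope of a smooth constrained quasar-convex function; for nonsmooth functions this envelope may have kinks. Finally, a proximity operator that is nonexpansive on all of $\R^n$ forces an lsc function to be convex \cite{LWY}. This does not settle prox-convexity on a proper subset, where nonconvex examples exist \cite{GL1}.

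\medskip

{\bf Our Contribution}: First, we show that \eqref{PI} holds for one $\beta$ if and only if $h$ shares its set-valued proximity operator, and its values at proximal points, with a $(\kappa,\gamma)$-strongly quasar-convex function (Theorem \ref{th:converse}). This yields a characterization of such operators in the style of Moreau. Second, we prove that the Lasry--Lions regularization preserves quasar-convexity. A $G$-Lipschitz quasar-convex function is thus within $G^2/(2L)$ of an $L$-smooth one with the same $\kappa$ and the same minimizers, and this constant is optimal for $n\ge2$ (Theorem \ref{th:smooth} and Proposition \ref{pr:sharp}). Third, we classify the prox-convex functions on convex sets, with no regularity assumption. Any modulus $\alpha\ne1$ forces the proximity operator to be the projection onto the solution set (Theorem \ref{th:class}). Fourth, we show that this rigidity holds on every closed connected set in dimensions one, two and three, and fails in all higher dimensions (Theorem \ref{th:dim}).

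Section \ref{sec:2} collects definitions and known facts. Section \ref{sec:3} treats quasar-convex functions and Section \ref{sec:4} treats prox-convex functions. Examples and conclusions follow in Sections \ref{sec:5} and \ref{sec:6}.

\section{Preliminaries and Basic Definitions}\label{sec:2}

We write $\mathbb B(x,r)$ for the open ball, $\iota_K$ for the indicator function of $K$, $g^*$ for the Fenchel conjugate and $\partial g$ for the convex subdifferential. We set $\Prox_{\beta h}(K,\cdot):=\Prox_{\beta(h+\iota_K)}$. A function is $L$-smooth if its gradient is $L$-Lipschitz, and $g$ is $\frac1\beta$-weakly convex if $\beta g+\frac12\|\cdot\|^2$ is convex. Throughout,
$$\kappa\in\,]0,1],\qquad\gamma\ge0,\qquad\mu:=\frac{\kappa\gamma}{2-\kappa},\qquad\widehat h:=h-\frac\mu2\|\cdot\|^2 .$$

\begin{definition}[\cite{HSS,BLL}]
A proper function $h$ is $(\kappa,\gamma)$-strongly quasar-convex with respect to $\ox\in\argmin h$ if, for all $x\in\dom h$ and $\lambda\in[0,1]$,
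\begin{equation}\label{def}
h(\lambda\ox+(1-\lambda)x)\le\kappa\lambda h(\ox)+(1-\kappa\lambda)h(x)-\lambda\Big(1-\frac\lambda{2-\kappa}\Big)\frac{\kappa\gamma}2\|x-\ox\|^2 .
\end{equation}
It is $\kappa$-quasar-convex if $\gamma=0$, and star-convex if moreover $\kappa=1$.
\end{definition}

A constraint set $K$ is covered by passing to $h+\iota_K$. The proof of \eqref{PI} in \cite{BLL} is valid for any domain. Indeed, if $x\in\Prox_{\beta h}(z)$, then $h(x)\le h(\lambda\ox+(1-\lambda)x)+\frac\lambda\beta\langle x-z,\ox-x\rangle+O(\lambda^2)$. One inserts \eqref{def}, divides by $\kappa\lambda$ and lets $\lambda\downarrow0$.

The next criterion is essentially contained in \cite{HSS} and \cite[Theorems 9 and 11]{MSHS}.

\begin{lemma}\label{le:ray}
Suppose that $h(0)=0$, that $h\ge-c\|\cdot\|^2$ for some $c\geq0$, and that
\begin{equation}\label{ray}
\widehat h(sy)\le s^\kappa\,\widehat h(y),\quad\forall~y\in\dom h,~\forall~s\in\,]0,1].
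\end{equation}
Then $h$ is $(\kappa,\gamma)$-strongly quasar-convex with respect to $0\in\argmin h$.
\end{lemma}

\begin{proof}
Dividing \eqref{ray} by $s^\kappa$ and letting $s\downarrow0$ gives $\widehat h\ge0$. Hence $0\in\argmin h$ and, since $(1-\lambda)^\kappa\le1-\kappa\lambda$, we have $\widehat h((1-\lambda)y)\le(1-\kappa\lambda)\widehat h(y)$. This is \eqref{def}, because $1-\kappa\lambda-(1-\lambda)^2=\lambda(2-\kappa-\lambda)$.
\end{proof}

Let $h$ be proper and lsc with a minimizer $\ox$, and let $\beta>0$. Then $\Prox_{\beta h}$ has nonempty compact values. The \emph{Moreau envelope} $e_\beta h(z):=\min_x\{h(x)+\frac1{2\beta}\|x-z\|^2\}$ is locally Lipschitz, has the same minimum and minimizers as $h$, and tends to $h$ pointwise as $\beta\downarrow0$. The \emph{proximal hull} $H$ is the greatest lsc $\frac1\beta$-weakly convex minorant of $h$. These constructions commute with translations and with adding constants, so in proofs we assume $\ox=0$ and $h(0)=0$. The \emph{potential} of $h$,
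$$\varphi:=\big(\beta h+\tfrac12\|\cdot\|^2\big)^*=\tfrac12\|\cdot\|^2-\beta e_\beta h,$$
is then finite and convex, with $\varphi\ge0=\varphi(0)$. It is standard that (see \cite[Examples 1.44, 10.32 and 11.26]{RW})
\begin{equation}\label{hull}
\beta H=\varphi^*-\tfrac12\|\cdot\|^2,\quad e_\beta H=e_\beta h,\quad\Prox_{\beta H}(z)=\partial\varphi(z)={\rm conv}\,\Prox_{\beta h}(z).
\end{equation}
In particular, $x\in\Prox_{\beta h}(z)$ if and only if $x\in\partial\varphi(z)$ and $h(x)=H(x)$.

\begin{definition}[\cite{GL1}]
Let $K\subset\R^n$ be closed and let $h$ be proper with $K\cap\dom h\ne\emptyset$. Then $h$ is prox-convex on $K$ with modulus $\alpha>0$ if, for every $z\in K$, the set $\Prox_h(K,z)$ is nonempty and
\begin{equation}\label{PC}
h(x)-h(y)\le\alpha\langle x-z,y-x\rangle,\quad\forall~x\in\Prox_h(K,z),~\forall~y\in K.
\end{equation}
\end{definition}

\section{Quasar-Convex Functions}\label{sec:3}

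\subsection{On the Converse of the Proximal Inequality}

The main observation is that, once function values are expressed through the potential, \eqref{PI} says that $x$ belongs to a Euclidean ball. Convexity of this ball gives the following lemma, and its strict convexity gives part $(c)$ of Theorem \ref{th:converse}.

\begin{lemma}\label{le:ball}
Let $\varphi:\R^n\to\R$ be convex with $\varphi\ge0=\varphi(0)$, and set $H:=\frac1\beta(\varphi^*-\frac12\|\cdot\|^2)$. Suppose that for every $z\in\R^n$ some $x\in\partial\varphi(z)$ satisfies
\begin{equation}\label{ball}
\frac{2-\kappa+\beta\kappa\gamma}2\,\|x\|^2\le(1-\kappa)\langle x,z\rangle+\kappa\varphi(z).
\end{equation}
Then \eqref{ball} holds for all $x\in\partial\varphi(z)$. Moreover, $H$ satisfies \eqref{ray} and is $(\kappa,\gamma)$-strongly quasar-convex with respect to $0$.
\end{lemma}

\begin{proof}
Relation \eqref{ball} holds with $x=\nabla\varphi(z)$ wherever $\varphi$ is differentiable. It is preserved under limits in $(z,x)$, and for fixed $z$ its solutions form a closed ball. As $\partial\varphi(z)$ is the convex hull of the limits of nearby gradients \cite[Theorem 25.6]{Rock}, the first assertion follows. For $x\in\partial\varphi(z)$, Fenchel's equality gives $\beta H(x)=\langle x,z\rangle-\varphi(z)-\frac12\|x\|^2$, so \eqref{ball} is a rearrangement of
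\begin{equation}\label{ball2}
\kappa H(x)+\frac{\kappa\gamma}2\|x\|^2\le\frac1\beta\langle z-x,x\rangle .
\end{equation}

Note that $\varphi^*\ge0=\varphi^*(0)$. Let $y$ belong to the relative interior of $\dom\varphi^*$. Then so does $x=sy$ for $s\in\,]0,1]$. Hence $\psi(s):=H(sy)$ is locally Lipschitz on $]0,1]$, and there exists $z\in\partial\varphi^*(x)$, that is, $x\in\partial\varphi(z)$. Wherever $\psi$ is differentiable, $s\psi'(s)=\frac1\beta\langle z-x,x\rangle$. By \eqref{ball2},
$$\frac d{ds}\big(s^{-\kappa}\widehat H(sy)\big)=s^{-\kappa-1}\Big(s\psi'(s)-\kappa\psi(s)-\frac{\kappa\gamma}2s^2\|y\|^2\Big)\ge0$$
almost everywhere, so $\widehat H(sy)\le s^\kappa\widehat H(y)$. Any $y\in\dom H$ is a limit of relative interior points $y_j$ with $H(y_j)\to H(y)$ \cite[Theorem 7.5]{Rock}. Since $H$ is lsc, \eqref{ray} holds for $H$, and Lemma \ref{le:ray} applies.
\end{proof}

We can now answer the question for \eqref{PI}.

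\begin{theorem}\label{th:converse}
Let $h$ be proper and lsc, $\ox\in\argmin h$ and $\beta>0$. Then the following assertions are equivalent:
\begin{itemize}
\item[$(a)$] Relation \eqref{PI} holds.
\item[$(b)$] The proximal hull $H$ is $(\kappa,\gamma)$-strongly quasar-convex with respect to $\ox$.
\item[$(c)$] There is an lsc function $g$, $(\kappa,\gamma)$-strongly quasar-convex with respect to $\ox$, such that $\Prox_{\beta g}(z)=\Prox_{\beta h}(z)$ and $g=h$ on this set, for all $z\in\R^n$.
\end{itemize}
\end{theorem}

\begin{proof}
Both $(b)$ and $(c)$ imply $(a)$: apply \eqref{PI} to $H$ or to $g$, which agree with $h$ at all proximal points of $h$, including $\ox$.

Assume $(a)$. For $x\in\Prox_{\beta h}(z)$, relation \eqref{PI} is \eqref{ball2}. Thus Lemma \ref{le:ball} applies to the potential of $h$ and gives $(b)$. To prove $(c)$, let $\widehat g$ be the lsc hull of
$$x\mapsto\inf_{0<s\le1}s^\kappa\,\widehat h(x/s),$$
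and let $g:=\widehat g+\frac\mu2\|\cdot\|^2$. By construction $g$ satisfies \eqref{ray}. Since $H\le h$ is lsc and satisfies \eqref{ray}, we have $H\le g\le h$. Hence $g$ is $(\kappa,\gamma)$-strongly quasar-convex by Lemma \ref{le:ray}, and it has the same potential and hull as $h$. It follows that $\Prox_{\beta h}(z)\subset\Prox_{\beta g}(z)$, with $g=h$ on the smaller set.

Conversely, let $x\in\Prox_{\beta g}(z)$, so that $x\in\partial\varphi(z)$ and $g(x)=H(x)$. Choose $x_j\to x$ and $s_j\in\,]0,1]$ with
$$s_j^\kappa\,\widehat h(x_j/s_j)\to\widehat H(x),\qquad s_j\to s\in[0,1].$$
If $s=1$, lower semicontinuity gives $h(x)\le H(x)$, and so $x\in\Prox_{\beta h}(z)$.

If $s<1$, take $\tau>1$ with $\tau s<1$. For large $j$, relation \eqref{ray} for $H$ yields $\widehat H(\tau x_j)\le(\tau s_j)^\kappa\,\widehat h(x_j/s_j)$. Hence $\widehat H(\tau x)\le\tau^\kappa\widehat H(x)$. On the other hand, $z\in\partial\varphi^*(x)$ gives
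$$\widehat H(\tau x)\ge\widehat H(x)+(\tau-1)\Big(\frac1\beta\langle z-x,x\rangle-\mu\|x\|^2\Big)-O\big((\tau-1)^2\big).$$
Letting $\tau\downarrow1$, we obtain
$$\frac1\beta\langle z-x,x\rangle\le\kappa\widehat H(x)+\mu\|x\|^2=\kappa H(x)+\frac{\kappa\gamma}2\|x\|^2 .$$
So \eqref{ball2} and \eqref{ball} are equalities, and $x$ lies on the boundary of a ball containing $\partial\varphi(z)$. Therefore $x$ is an extreme point of $\partial\varphi(z)={\rm conv}\,\Prox_{\beta h}(z)$, and it belongs to $\Prox_{\beta h}(z)$.
\end{proof}

The convergence theorems in \cite{BLL} assume that the step sizes are bounded away from zero. Under this assumption, weak convexity costs no generality.

\begin{corollary}
Let $h$ be lsc and $(\kappa,\gamma)$-strongly quasar-convex, and let $\beta_k\ge\beta>0$ for all $k$. Every sequence generated by \eqref{ppa} is also a PPA sequence for the $\frac1\beta$-weakly convex, $(\kappa,\gamma)$-strongly quasar-convex function $H$, and $H(x^k)=h(x^k)$ for $k\ge1$.
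\end{corollary}

\begin{proof}
The function $q:=e_{\beta_k}h(x^k)-\frac1{2\beta_k}\|\cdot-x^k\|^2$ is a $\frac1\beta$-weakly convex minorant of $h$. Thus $q\le H\le h$, with equalities at $x^{k+1}$.
\end{proof}

We also obtain quasar-convex versions of Moreau's description of proximity operators and of his theorem that they form a convex set \cite{Mor}. Compare \cite{GN,CWP}, where no generalized convexity is imposed.

\begin{corollary}\label{co:moreau}
A map $T:\R^n\to\R^n$ is a selection of $\Prox_{\beta h}$ for some lsc function $h$ that is $(\kappa,\gamma)$-strongly quasar-convex with respect to $0$ if and only if there is a finite convex function $\varphi\ge0=\varphi(0)$ such that, for all $z$, the point $x=T(z)$ lies in $\partial\varphi(z)$ and satisfies \eqref{ball}. The set of such maps is convex.
\end{corollary}

\begin{proof}
For necessity, take the potential of $h-h(0)$ and use \eqref{PI}. For sufficiency, take $h=H$ in Lemma \ref{le:ball}. The stated conditions are preserved by convex combinations of pairs $(T,\varphi)$.
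\end{proof}

When arbitrarily small steps are allowed, $h$ itself is determined. In fact, the one-step estimate behind the complexity bounds in \cite{BLL} already characterizes the class.

\begin{proposition}\label{pr:nec}
Let $h$ be proper and lsc with convex domain, and let $\ox\in\argmin h$. Then $h$ is $(\kappa,\gamma)$-strongly quasar-convex with respect to $\ox$ if and only if, for arbitrarily small $\beta>0$,
\begin{equation}\label{fejer}
(1+\kappa\beta\gamma)\|x-\ox\|^2+2\kappa\beta\,(h(x)-h(\ox))\le\|z-\ox\|^2
\end{equation}
for all $z\in\dom h$ and $x\in\Prox_{\beta h}(z)$.
\end{proposition}

\begin{proof}
Relation \eqref{PI} implies \eqref{fejer} because $2\langle z-x,x\rangle\le\|z\|^2-\|x\|^2$. Conversely, fix $y\in\dom h$ and let $\psi(s):=e_\beta h(sy)\geq0$. Suppose that $\psi$ is differentiable at $s\in\,]0,1[$, and take $z=sy$ and $x\in\Prox_{\beta h}(z)$. The function $\tau\mapsto h(x)+\frac1{2\beta}\|\tau y-x\|^2$ touches $\psi$ from above at $s$. By \eqref{fejer} and $\kappa\le1$,
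$$s\psi'(s)=\frac{\langle z-x,z\rangle}\beta=\frac{\|z\|^2-\|x\|^2+\|z-x\|^2}{2\beta}\ge\kappa\psi(s)+\frac{\kappa\gamma}2\|x\|^2 .$$
Thus $\psi$ is nondecreasing, and $\|z-x\|^2\le2\beta\psi(s)\le2\beta h(y)$. Integration gives
$$\psi(1)-s^{-\kappa}\psi(s)\ge\frac{\kappa\gamma}2\int_s^1\tau^{-\kappa-1}\max\big\{\tau\|y\|-\sqrt{2\beta h(y)},\,0\big\}^2\,d\tau .$$
Letting $\beta\downarrow0$ we obtain \eqref{ray}, and Lemma \ref{le:ray} applies.
\end{proof}

\subsection{Smoothing}

The Moreau envelope need not be smooth, and averaging can destroy quasar-convexity (Examples \ref{ex:sqrt} and \ref{ex:avg}). Theorem \ref{th:converse} offers another route. Given $L>0$, let $\beta:=2/L$ and
$$f_L:=e_{\beta/2}H .$$
This is the regularization of Lasry and Lions \cite{LL,AA}. Its definition involves none of $\ox$, $\kappa$ and $\gamma$. Part $(a)$ below is classical, and the new assertion is $(b)$.

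\begin{theorem}\label{th:smooth}
Let $h$ be lsc and $(\kappa,\gamma)$-strongly quasar-convex with respect to $\ox$. Then:
\begin{itemize}
\item[$(a)$] $f_L$ is $L$-smooth on $\R^n$, has the same minimum and minimizers as $h$, and tends to $h$ pointwise as $L\to+\infty$. If $h$ is $G$-Lipschitz on $\R^n$, then $\big|f_L+\frac{G^2}{2L}-h\big|\le\frac{G^2}{2L}$.
\item[$(b)$] $f_L$ is $\big(\kappa,\frac\gamma{1+\mu/L}\big)$-strongly quasar-convex with respect to $\ox$. Hence $(1+\mu/L)f_L$ has the moduli $(\kappa,\gamma)$ of $h$.
\end{itemize}
\end{theorem}

\begin{proof}
$(a)$ By \eqref{hull},
$$\beta f_L(y)=\min_x\big\{\varphi^*(x)+\tfrac12\|x-2y\|^2\big\}-\|y\|^2 .$$
The minimum is attained at $p=\Prox_{\varphi^*}(2y)$, and $\beta\nabla f_L(y)=2y-2p$. Since ${\rm Id}-2\Prox_{\varphi^*}$ is nonexpansive, $f_L$ is $\frac2\beta$-smooth. The other claims follow from $e_\beta h\le f_L\le h$ and, in the Lipschitz case, from $e_\beta h\ge h-\beta G^2/2$.

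$(b)$ Let $v:=\nabla f_L(y)=L(y-p)$. Then $p\in\Prox_{H/L}(y)$ and $f_L(y)=H(p)+\frac L2\|y-p\|^2$. By Theorem \ref{th:converse}, $H$ is $(\kappa,\gamma)$-strongly quasar-convex, so \eqref{PI} applies to $H$ with step size $1/L$:
$$\langle v,p\rangle\ge\kappa H(p)+\Big(1-\frac\kappa2\Big)\mu\|p\|^2 .$$
Adding $\langle v,y-p\rangle=L\|y-p\|^2$, we get
$$\langle v,y\rangle-\kappa f_L(y)\ge\Big(1-\frac\kappa2\Big)\big(\mu\|p\|^2+L\|y-p\|^2\big)\ge\frac\kappa2\,\frac\gamma{1+\mu/L}\,\|y\|^2 ,$$
where the last step is a minimization over $p$. As in the proof of Lemma \ref{le:ball}, integration along rays gives \eqref{ray} for $f_L$ with the new modulus, and Lemma \ref{le:ray} applies.
\end{proof}

For convex functions, a shifted Moreau envelope achieves the error $G^2/(4L)$. The additional factor two cannot be avoided, even for star-convex functions. The proof places the classical one-dimensional sawtooth far from the origin.

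\begin{proposition}\label{pr:sharp}
Let $n\ge2$ and $0<\varepsilon<G^2/(2L)$. There is a $G$-Lipschitz star-convex function $h$ on $\R^n$ such that no $L$-smooth function $f$ satisfies $|f-h|\le\varepsilon$.
\end{proposition}

\begin{proof}
Let $\tau:=2G/L$ and $p_j:=(j\tau,R,0,\dots,0)$ for $0\le j\le N+1$. Let $C$ be the union of the rays $\R_+p_j$ with $j$ even. The function $h:=G\dist(\cdot,C)$ is nonnegative and positively homogeneous, hence star-convex. Define
$$\Lambda(f):=\sum_{j=1}^N(-1)^j\big(f(p_{j+1})-2f(p_j)+f(p_{j-1})\big).$$
As $R\to+\infty$, we have $h(p_j)\to G\tau$ for odd $j$, so $\Lambda(h)\to2NG\tau=4NG^2/L$.

Let $f$ be $L$-smooth and $u(t):=f(t,R,0,\dots,0)$. Then $\Lambda(f)=\int_0^{(N+1)\tau}u''W$, where $W$ interpolates linearly the values $W(j\tau)=(-1)^j\tau$ for $1\le j\le N$ and the value $0$ at both ends. Thus $\Lambda(f)\le L(N+1)\tau^2/2=2(N+1)G^2/L$, and
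$$\sup|f-h|\ge\frac{\Lambda(h)-\Lambda(f)}{4N}\ge\Big(1-\frac1N\Big)\frac{G^2}{2L}-o(1)\quad\text{as }R\to+\infty,$$
uniformly in $f$. Take $N$, and then $R$, large.
\end{proof}

\section{Prox-Convex Functions}\label{sec:4}

In \eqref{PI}, each $\kappa<1$ allows new proximity operators. We now show that the constant $\alpha$ in \eqref{PC} behaves very differently. No continuity or semicontinuity of $h$ is assumed in this section.

\subsection{Rigidity and Classification}

That the operator in the next lemma is single-valued and nonexpansive is known from \cite{GL1}. The key estimate is $(b)$.

\begin{lemma}\label{le:pc}
Let $h$ be prox-convex on a closed set $K$ with modulus $\alpha$, and let $g:=(h+\iota_K)^{**}$. Then:
\begin{itemize}
\item[$(a)$] $g$ is proper. For $z\in K$, the set $\Prox_h(K,z)$ consists of the single point $Pz:=\Prox_{g/\alpha}(z)$, and $h(Pz)=g(Pz)$. The fixed points of $P$ in $K$ are the minimizers of $h$ on $K$.
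\item[$(b)$] Let $\alpha\ne1$ and $\eta:=\frac{|\alpha-1|}{2(\alpha+1)}$. For $z,z'\in K$ and $t,t'\in[1-\eta,1+\eta]$, the points $w:=Pz+t(z-Pz)$ and $w':=Pz'+t'(z'-Pz')$ satisfy
\begin{equation}\label{holder}
|h(Pz')-h(Pz)|\le\frac{2\alpha}{|\alpha-1|}\,\|w'-w\|^2 .
\end{equation}
\item[$(c)$] If $h\circ P$ is constant on $K$, then $P(K)\subset\argmin_Kh$.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ Let $x\in\Prox_h(K,z)$. By \eqref{PC}, the affine function $h(x)+\alpha\langle z-x,\cdot-x\rangle$ minorizes $h+\iota_K$ and touches it at $x$. Hence $g$ is proper, $g(x)=h(x)$ and $\alpha(z-x)\in\partial g(x)$, that is, $x=\Prox_{g/\alpha}(z)$. Minimizers are clearly fixed points, and the converse is \eqref{PC} with $x=z$.

$(b)$ Write $x=Pz$, $x'=Pz'$, $v=z-x$, $v'=z'-x'$, $d=x'-x$ and $D=h(x')-h(x)$. By symmetry we assume $D\ge0$. Relation \eqref{PC} at $z$ and at $z'$ gives
\begin{equation}\label{two1}
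\langle v,d\rangle\le D/\alpha,\qquad\langle v',d\rangle\ge D/\alpha .
\end{equation}
Comparing $x$ with $x'$ in the two proximal subproblems gives
\begin{equation}\label{two2}
\langle v,d\rangle\le D+\tfrac12\|d\|^2,\qquad\langle v',d\rangle\ge D-\tfrac12\|d\|^2 .
\end{equation}
If $\alpha>1$, use the first inequality in \eqref{two1} and the second in \eqref{two2}. If $\alpha<1$, use the other two. With $a:=\min\{1,1/\alpha\}$ and $b:=\max\{1,1/\alpha\}$, in both cases
\begin{align*}
\langle w'-w,d\rangle&=\|d\|^2+t'\langle v',d\rangle-t\langle v,d\rangle\\
&\ge(t'b-ta)D+\Big(1-\frac{\max\{t,t'\}}2\Big)\|d\|^2\ge\frac{b-a}2D+\frac14\|d\|^2,
\end{align*}
because $\eta=\frac{b-a}{2(a+b)}<\frac12$. Since $\langle w'-w,d\rangle\le\|w'-w\|^2+\frac14\|d\|^2$ and $b-a=|\alpha-1|/\alpha$, relation \eqref{holder} follows.

$(c)$ Let $x=Pz$. Then $h(Px)+\frac12\|Px-x\|^2\le h(x)=h(Px)$. So $x$ is a fixed point of $P$.
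\end{proof}

The classification on convex sets follows. We denote by $\Pi_S$ the projection onto $S$.

\begin{theorem}\label{th:class}
Let $K$ be closed and convex, and let $h$ be proper with $K\cap\dom h\ne\emptyset$. Set $g:=(h+\iota_K)^{**}$ and $S:=\argmin_Kh$.
\begin{itemize}
\item[$(a)$] $h$ is prox-convex on $K$ with modulus $1$ if and only if $g$ is proper and $h=g$ on $\{\Prox_g(z):z\in K\}$. In this case $\Prox_h(K,\cdot)=\Prox_g$ on $K$.
\item[$(b)$] $h$ is prox-convex on $K$ with modulus $\alpha\ne1$ if and only if $S$ is nonempty, closed and convex and, for all $z\in K$ and $y\in K\setminus S$, with $p=\Pi_S(z)$,
\begin{equation}\label{sharp}
\begin{aligned}
h(y)-h(p)&\ge\alpha\langle z-p,y-p\rangle,\\
h(y)-h(p)&>\langle z-p,y-p\rangle-\tfrac12\|y-p\|^2 .
\end{aligned}
\end{equation}
In this case $\Prox_h(K,\cdot)=\Pi_S$ on $K$. Thus PPA with $\beta_0=1$ finds a global minimizer in one step from every $x^0\in K$.
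\end{itemize}
\end{theorem}

\begin{proof}
$(a)$ Necessity is Lemma \ref{le:pc}$(a)$. Conversely, let $z\in K$ and $x=\Prox_g(z)\in\dom g\subset K$. As $h\ge g$ on $K$ with equality at $x$, we have $\Prox_h(K,z)=\{x\}$. Then \eqref{PC} follows from $z-x\in\partial g(x)$.

$(b)$ Let $h$ be prox-convex with $\alpha\ne1$, and let $z,z'\in K$. Divide $[z,z']$ into $N$ equal parts and apply \eqref{holder} with $t=t'=1$ to each part. This gives
$$|h(Pz')-h(Pz)|\le\frac{2\alpha}{|\alpha-1|}\,\frac{\|z'-z\|^2}N,\quad\forall~N\in\mathbb N .$$
So $h\circ P$ is constant, and $P(K)\subset S$ by Lemma \ref{le:pc}$(c)$. By Lemma \ref{le:pc}$(a)$, $S=K\cap\argmin g$ is closed and convex. As $h$ is constant on $S$, the proximal point $Pz\in S$ must be $p=\Pi_S(z)$. The first line of \eqref{sharp} is now \eqref{PC}, and the second says that $y$ has a larger value than $p$ in the proximal subproblem.

Conversely, the second line of \eqref{sharp} gives $\Prox_h(K,z)=\{p\}$. The first line gives \eqref{PC} for $y\notin S$, and for $y\in S$ we use $\langle z-p,y-p\rangle\le0$.
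\end{proof}

\begin{remark}
\begin{itemize}
\item[$(i)$] Since $h(y)\ge h(p)$, relation \eqref{sharp} persists when $\alpha$ decreases. Hence the set of moduli of a prox-convex function on a convex set is either $\{1\}$ or an interval with left endpoint $0$.
\item[$(ii)$] The subdivision argument works along any rectifiable path. So $\alpha\ne1$ forces one-step termination whenever any two points of $K$ are joined by a rectifiable path in $K$.
\end{itemize}
\end{remark}

\subsection{Connected Feasible Sets}

Prox-convexity is defined on arbitrary closed sets, so it remains to decide whether connectedness alone is enough. We need two auxiliary lemmas. The first is a borderline case of the Morse--Sard theorem (compare \cite{Bates}).

\begin{lemma}\label{le:sard}
Let $A\subset\R^2$ be compact and let $F:A\to\R$ satisfy $|F(y)-F(y')|\le C\|y-y'\|^2$ on $A$. Then $F(A)$ has Lebesgue measure zero.
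\end{lemma}

\begin{proof}
Let $A'$ be the set of density points of $A$. The null set $A\setminus A'$ can be covered by discs whose squared diameters have arbitrarily small sum, so $F(A\setminus A')$ is null.

Fix $N\in\mathbb N$. For $y\in A'$, density provides $r=r(y)\in\,]0,1]$ such that every point of $\mathbb B(y,r)$ is within $r/N$ of $A$. Given $y'\in A\cap\mathbb B(y,r)$, divide $[y,y']$ into $N$ equal parts and move the division points to nearest points of $A$. Consecutive points are then within $3r/N$ of each other, so $|F(y')-F(y)|\le9Cr^2/N$. By Vitali's covering lemma, countably many discs $\mathbb B(y_i,r(y_i))$ cover $A'$ while the discs $\mathbb B(y_i,r(y_i)/5)$ are disjoint. Hence $\sum_ir(y_i)^2$ is bounded independently of $N$, and the outer measure of $F(A')$ is $O(1/N)$.
\end{proof}

The second lemma adapts Whitney's function that is nonconstant on a connected set of critical points \cite{Whi}. We close his arc into a loop and lift the loop to a spiral.

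\begin{lemma}\label{le:whitney}
There are a compact connected set $K\subset\R^4$ and $C>0$ such that $0\in K\ne\{0\}$, $\frac12K\subset K$ and
\begin{equation}\label{flat}
|\langle x,x'-x\rangle|\le C\|x'-x\|^2,\quad\forall~x,x'\in K.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: Whitney's arc.} Let $Q=[0,1]^3$ and let $a\ne b$ be points of its boundary. Choose maps $T_i(y)=\frac25y+c_i$, $1\le i\le8$, such that the cubes $T_i(Q)$ are disjoint and interior to $Q$. Choose disjoint polygonal arcs $J_0,\dots,J_8$ in $Q$, where $J_0$ joins $a$ to $T_1a$, $J_i$ joins $T_ib$ to $T_{i+1}a$ for $1\le i\le7$, and $J_8$ joins $T_8b$ to $b$. We require that they meet the small cubes and the boundary of $Q$ only at their endpoints. The sets
$$A_0:=Q,\qquad A_{m+1}:=\bigcup_{i=0}^8J_i\cup\bigcup_{i=1}^8T_i(A_m)$$
are compact, connected and decreasing, and they contain $a$ and $b$. So $A:=\bigcap_mA_m$ is compact and connected. It is the union of the pieces $J_i$ and $T_i(A)$, which overlap only at the junctions $T_ia$ and $T_ib$. The contraction principle, applied to functions $A\to[0,1]$ with values $0$ at $a$ and $1$ at $b$, provides $F$ with
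$$F=\frac i8\ \text{ on }J_i,\qquad F(T_iy)=\frac{i-1+F(y)}8\ \text{ for }y\in A .$$

The function $F$ is constant near $a$ and near $b$, and therefore near each junction. By compactness there is $\delta>0$ such that $\|y-y'\|\ge\delta$ whenever $F(y)\ne F(y')$ and no $T_i(A)$ contains both $y$ and $y'$. Now let $y,y'\in A$ be any points with $F(y)\ne F(y')$. Let $m\ge0$ be the largest integer such that both lie in one set $T_{i_1}\cdots T_{i_m}(A)$. Then $|F(y)-F(y')|\le8^{-m}$ and $\|y-y'\|\ge\delta(2/5)^m$. Since $1/8<(2/5)^2$, we obtain $|F(y)-F(y')|\le\delta^{-2}\|y-y'\|^2$.

\emph{Step 2: the spiral.} Let $J\subset\R^3$ be a polygonal arc from $b$ to $a$ that meets $Q$ only at its endpoints, and set $F:=0$ on $J\setminus A$. Let $\sigma$ be the inverse stereographic projection of $\R^3$ into the unit sphere of $\R^4$, which is bi-Lipschitz on $A\cup J$. The points where $F\notin\{0,1\}$ stay at a positive distance from $J$. Hence, for some $C_1>0$,
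\begin{equation}\label{circle}
\dist(F(y)-F(y'),\mathbb Z)\le C_1\|\sigma(y)-\sigma(y')\|^2,\quad\forall~y,y'\in A\cup J .
\end{equation}
Define
$$K_j:=\{2^{F(y)-j}\sigma(y):y\in A\}\cup2^{-j}\sigma(J),\qquad K:=\{0\}\cup\bigcup_{j\ge1}K_j .$$
The two parts of $K_j$ are connected and share the point $2^{-j}\sigma(a)$. Also, $K_j$ and $K_{j+1}=\frac12K_j$ share the point $2^{-j}\sigma(b)$. So $K$ is compact and connected, and $\frac12K\subset K$.

Take $x=r\sigma(y)$ and $x'=r'\sigma(y')$ in $K\setminus\{0\}$, and let $s:=\log_2(r/r')$. Then $s\equiv F(y)-F(y')$ modulo $1$, and
$$\|x-x'\|^2=(r-r')^2+rr'\|\sigma(y)-\sigma(y')\|^2 .$$
If $|s|\le\frac12$, then \eqref{circle} gives $|r^2-r'^2|=rr'|2^s-2^{-s}|\le2rr'|s|\le2C_1\|x-x'\|^2$. If $|s|>\frac12$, then $|r^2-r'^2|\le6(r-r')^2\le6\|x-x'\|^2$, and this bound also holds when one of the points is $0$. Relation \eqref{flat} follows from $2\langle x,x'-x\rangle=r'^2-r^2-\|x'-x\|^2$.
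\end{proof}

\begin{theorem}\label{th:dim}
\begin{itemize}
\item[$(a)$] Let $n\le3$ and let $h$ be prox-convex with modulus $\alpha\ne1$ on a closed connected set $K\subset\R^n$. Then $\Prox_h(K,z)\subset\argmin_Kh$ for all $z\in K$.
\item[$(b)$] Let $n\ge4$. There is a compact connected set $K\subset\R^n$, with $0\in K\ne\{0\}$, such that for all $\alpha$ close to $1$ the function $h=\frac\alpha2\|\cdot\|^2$ is prox-convex on $K$ with modulus $\alpha$, and $\Prox_h(K,z)=\{z/2\}$ for $z\in K$. In particular, PPA with unit steps never terminates from $x^0\in K\setminus\{0\}$.
\end{itemize}
\end{theorem}

\begin{proof}
$(a)$ Let $z_0\in K$ with $v_0:=z_0-Pz_0\ne0$. As $P$ is continuous, on a compact neighborhood $U$ of $z_0$ in $K$ the function
$$t(z):=\frac{\langle z_0-Pz,v_0\rangle}{\langle z-Pz,v_0\rangle}$$
is continuous with values in $[1-\eta,1+\eta]$. The points $w(z):=Pz+t(z)(z-Pz)$ lie in the hyperplane $z_0+v_0^\perp$, whose dimension is at most two. By \eqref{holder}, the formula $F(w(z)):=h(Pz)$ defines a function on $w(U)$ to which Lemma \ref{le:sard} applies. Hence $h(P(U))$ is null.

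Countably many such sets $U$ cover the points of $K$ that are not fixed by $P$, and $h\circ P$ is constant on the fixed points. Thus $h(P(K))$ is null. It is also an interval, since $K$ is connected and $h\circ P$ is continuous by \eqref{holder}. So it is a single point, and Lemma \ref{le:pc}$(c)$ applies.

$(b)$ Take $K\subset\R^4\subset\R^n$ and $C$ from Lemma \ref{le:whitney}, and let $\alpha>0$ satisfy $|\alpha-1|\le1/(2C)$. Let $z\in K$, $x:=z/2\in K$ and $\Phi:=h+\frac12\|\cdot-z\|^2$. By \eqref{flat}, for all $y\in K$,
$$\Phi(y)-\Phi(x)=(\alpha-1)\langle x,y-x\rangle+\frac{\alpha+1}2\|y-x\|^2\ge\frac\alpha2\|y-x\|^2 .$$
Hence $\Prox_h(K,z)=\{x\}$. Finally, \eqref{PC} is the gradient inequality for the convex function $h$, because $\nabla h(x)=\alpha(z-x)$.
\end{proof}

\begin{remark}
The same threshold between dimensions three and four appears in Ferry's theorem on the level sets of distance functions \cite{Ferry}.
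\end{remark}

\section{Examples}\label{sec:5}

\begin{example}\label{ex:sqrt}
{\bf (The $\ell_{1/2}$ penalty)} Let $h(x)=\sqrt{|x|}$ on $\R$, which is $\frac12$-quasar-convex, and let $\beta=1$. As noted in \cite[Remark 14]{BLL}, the point $\frac32$ has the two proximal points $0$ and $1$, so $e_1h$ has a kink there. The proximal hull is
$$H(x)=\tfrac32|x|-\tfrac12x^2\ \text{ if }|x|\le1,\qquad H(x)=\sqrt{|x|}\ \text{ if }|x|\ge1 .$$
Every lsc function that majorizes $H$ and equals it at $0$ and outside $]-1,1[$ has this same hull. By Theorem \ref{th:converse}, it satisfies \eqref{PI} with $\kappa=\frac12$ and $\gamma=0$, although it may have many nonglobal local minimizers. So one step size is not enough in Proposition \ref{pr:nec}.
\end{example}

\begin{example}\label{ex:avg}
{\bf (Averaging)} Let $C=\{x\in\R^2:|x_2|\le|x_1|\}$ and $h=\dist(\cdot,C)$, a star-convex function. The average of $h$ over $\mathbb B(x,r)$ vanishes exactly when $\mathbb B(x,r)\subset C$. For every $r>0$, these points $x$ form two disjoint closed sets. The solution set of a quasar-convex function is star-shaped, so the averaged function is not quasar-convex. In contrast, $f_L$ is star-convex with solution set $C$.
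\end{example}

\begin{example}\label{ex:remark}
{\bf (Prox-convex but not quasar-convex)} Let $\alpha\ge1$, $K=[0,1]$ and $h(x)=\alpha(3x-2x^2)$. As $h(y)\ge\alpha y$ on $K$, relation \eqref{sharp} holds with $S=\{0\}$. The sufficiency argument for Theorem \ref{th:class}$(b)$, which is valid for every $\alpha>0$, shows that $h$ is prox-convex with modulus $\alpha$. However, $h(\frac34)>h(1)$, so $h$ is not $\kappa$-quasar-convex on $K$ for any $\kappa$.
\end{example}

\section{Conclusions}\label{sec:6}

The proximal inequality at one minimizer describes exactly the proximity operators of quasar-convex functions, and this description allows these functions to be smoothed without leaving the class. The inequality at all feasible points is rigid. On convex sets, and on connected sets up to dimension three, any constant other than the convex one makes PPA terminate in one step. We have not determined which moduli far from $1$ allow nonterminating sequences on connected sets in higher dimensions.

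\end{document}
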